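# Online PCA with the Offline Spectral Error via Norm-Preserving Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

In online principal component analysis (PCA), each input vector must be replaced by a short code before the next vector is seen. With all the data in hand, codes of dimension $k$ achieve spectral error $\sigma_{k+1}$, the $(k+1)$-th singular value of the data matrix. Known online algorithms use more than $k$ dimensions and also pay an additive error that grows with $\sigma_1$ or with the Frobenius mass of the tail. We show that neither loss is needed. Our deterministic algorithm, *LPC*, uses exactly $k$ dimensions and has spectral error at most $(1+\varepsilon)\sigma_{k+1}$ on every prefix of every stream. The best previous guarantee was squared error $\sigma_{k+1}^2+\varepsilon\sigma_1^2$ in $O(k\log n/\varepsilon^2)$ dimensions. We also solve the stricter problem in which the reconstructions themselves are irrevocable. For every prescribed spectrum, the minimax rank for error $\tau$ is exactly the largest $m$ with $\sigma_1\cdots\sigma_m>\tau^m$. Finally, we give a sampling rule for online column selection that never exceeds its spectral tolerance and is optimal up to a constant factor over natural classes of spectra.

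## 1 Introduction

PCA is a standard way to reduce dimension before clustering, regression or classification. If the downstream learner runs online, the reduction must run online too. Boutsidis et al. (2015) formalized this task. Vectors $x_1,\dots,x_n\in\mathbb R^d$ arrive in an arbitrary order, and a code $y_t\in\mathbb R^\ell$ must be released as soon as $x_t$ arrives. A single linear decoder must then recover the data matrix $X$ from the code matrix $Y$. They obtained an additive guarantee in the Frobenius norm, and Bhaskara et al. (2019) later obtained guarantees relative to the optimal Frobenius error.

Frobenius guarantees say little about noisy data, where the tail of the spectrum can carry most of the mass. For this reason Karnin and Liberty (2015) studied the spectral error $\|X-XY^+Y\|$. Given a tolerance $\Delta\ge\sigma_{k+1}^2+\varepsilon\sigma_1^2$, their first algorithm has squared error about $\Delta$ in $O(k/\varepsilon)$ dimensions. Their second algorithm needs no tolerance and has squared error $\sigma_{k+1}^2+\varepsilon\sigma_1^2$ in $O(k\log n/\varepsilon^2)$ dimensions. To turn either bound into a relative one, the dimension must grow polynomially in $\sigma_1/\sigma_{k+1}$. This ratio is large precisely when PCA is most useful. To our knowledge, it has remained open how many dimensions are needed for relative spectral error.

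We show that the answer is $k$. Our algorithm **LPC** (***L**ow-Switching Online **P**CA via **C**ompletion*) keeps a $k$-dimensional subspace and replaces it only when it no longer fits the data. The difficulty is that old codes were written for old subspaces and cannot be changed. We handle this with Parrott's completion theorem. It lets us decode the old codes into the new subspace, and append a new code, so that errors combine by a maximum instead of a sum.

**Our Contribution**

- **Online PCA.** LPC has spectral error at most $(1+\varepsilon)\sigma_{k+1}$ in dimension exactly $k$, for every $\varepsilon>0$, with no prior information about the stream (Theorem 4.2). In dimension $\ell\ge k$ it also attains, up to the factor $1+\varepsilon$, the optimal deterministic competitive ratio $\big(\frac{\ell+1}{\ell+1-k}\big)^{1/p}$ in every Schatten $p$-norm at once (Theorem 4.4).
- **Online reconstruction.** If the algorithm must release an approximation $\hat x_t\in\mathbb R^d$ on arrival, there is a price for being online. We determine it exactly for every spectrum, and also for relative error (Theorem 4.5). The upper bounds apply to online PCA with an isometric decoder.
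- **Online column selection.** We give a sampling rule whose spectral guarantee holds with probability one. The number of columns it keeps is controlled by the elementary symmetric polynomials of the spectrum (Theorem 4.7).

**Related Work** A Gaussian random projection is an online code. It has expected squared Frobenius ratio at most $\frac{\ell-1}{\ell-1-k}$, but its spectral error depends on the Frobenius mass of the tail (Halko et al., 2011). Braverman et al. (2020) give further online Frobenius guarantees. Regret minimization for PCA (Warmuth and Kuzmin, 2008) and consistent low-rank approximation (Woodruff and Zhou, 2026) ask for a sequence of subspaces and do not require irrevocable codes.

Our main tool is due to Parrott (1978), in the explicit form of Davis et al. (1982). Applying it along a chain of nested subspaces is a standard proof of the distance formula of Arveson (1975). The closest numerical work is the Schur method of van der Veen (1996). For a tolerance fixed in advance, it computes minimum-rank spectral approximants from a hyperbolic factorization that is updated column by column. Its triangular structure comes close to a fixed-tolerance version of Theorem 4.2. Our theorem instead follows the unknown and growing value $\sigma_{k+1}$.

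In online reconstruction we choose directions by the rule of Karnin and Liberty (2015). The encoder and the exact count are new. Determinant potentials like ours are familiar from rarely switching bandit algorithms (Abbasi-Yadkori et al., 2011) and greedy reduced bases (DeVore et al., 2013).

Online spectral sparsifiers (Cohen et al., 2016; Calandriello et al., 2017; Goranci et al., 2026) imply column selection bounds of log-determinant type. Our bound refines these and can be asymptotically smaller. Our sampling score is a sensitivity in the spirit of Kong et al. (2021), measured against a barrier as in Batson et al. (2012) and Cohen et al. (2016). Its analysis is related to sequential determinantal sampling (Poulson, 2020) and to the comparison of adaptive and volume sampling by Deshpande and Vempala (2006).

**Notations** We write $X_t=[x_1,\dots,x_t]$ and $X=X_n$, and likewise $Y_t$ and $\hat X_t$. The columns of $X$ indexed by $S$ form $X_S$. The singular values of $M$ are $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$, padded with zeros, and $\sigma_i$ alone means $\sigma_i(X)$. We use $\|M\|$ for the spectral norm, $\|M\|_p=(\sum_i\sigma_i(M)^p)^{1/p}$ for the Schatten norm, and $M^+$ for the pseudoinverse. Define
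$$\operatorname{vol}_m(M)=\sigma_1(M)\cdots\sigma_m(M),\qquad \operatorname{vol}_0(M)=1 .$$
For a subspace $U$, let $P_U$ be the orthogonal projection onto $U$ and let $Q_U=I-P_U$. The standard basis vectors are $\mathbf e_t$, and $\operatorname{Sym}_m$ is the $m$-th elementary symmetric polynomial. Logarithms are natural.

## 2 Preliminaries

In each problem below the stream is arbitrary, and the decision in round $t$ may depend only on $X_t$ and on internal randomness. For randomized algorithms, the stream is fixed before the coins are drawn.

**Online PCA** The algorithm outputs $y_t\in\mathbb R^\ell$. As in Karnin and Liberty (2015), its error is
$$\min_{\Phi\in\mathbb R^{d\times\ell}}\|X_t-\Phi Y_t\|=\|X_tQ_{V_t}\|,\qquad V_t=\text{row space of }Y_t .$$
The identity holds in every Schatten norm, because $(X_t-\Phi Y_t)Q_{V_t}=X_tQ_{V_t}$ and $\Phi=X_tY_t^+$ attains it. Even offline, the error is at least $\sigma_{\ell+1}(X_t)$.

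**Online Reconstruction** The algorithm outputs $\hat x_t\in\mathbb R^d$. Its error is $\|X_t-\hat X_t\|$ and its cost is $\operatorname{rank}\hat X_n$. The Gram–Schmidt coordinates of the $\hat x_t$, padded with zeros, are online codes whose decoder has orthonormal columns. This is the kind of decoder required by Boutsidis et al. (2015).

**Online Column Selection** The algorithm keeps or discards each $x_t$ irrevocably. Given $\tau>0$, the span $U_t$ of the kept columns must satisfy $\|Q_{U_t}X_t\|\le\tau$ for all $t$. The cost is the number of kept columns.

**Standard Facts** We use the following.

- **(F1)** $\sigma_i(MW)\le\sigma_i(M)\|W\|$. In particular, $\sigma_i(X_t)$ is nondecreasing in $t$.
- **(F2)** If $M'$ is $M$ with one column appended, then $\sigma_{i+1}(M')\le\sigma_i(M)$.
- **(F3)** If $M$ has $m$ columns, then $\operatorname{vol}_m(M)^2=\det(M^\top M)$ and $\operatorname{vol}_{m+1}([M,z])=\operatorname{vol}_m(M)\operatorname{dist}(z,\operatorname{range}M)$.
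- **(F4)** $\sum_{|S|=m}\det(X_S^\top X_S)=\operatorname{Sym}_m(\sigma_1^2,\sigma_2^2,\dots)$.

## 3 Algorithms

> **Algorithm 1: LPC**
>
> **Input:** dimension $\ell$, accuracy $\varepsilon\in(0,1]$.
>
> 1. Up to and including the first round $t_0$ with $\operatorname{rank}X_{t_0}=\ell$, run Gram–Schmidt on the inputs and output the coordinates of $x_t$, padded with zeros.
> 2. Let $\Phi\in\mathbb R^{d\times \ell}$ be the resulting basis. Set $U\leftarrow\operatorname{range}\Phi$ and $j\leftarrow0$.
> 3. **For** $t=t_0+1,t_0+2,\dots$:
>    - Set $\sigma\leftarrow\sigma_{\ell+1}(X_t)$.
>    - **If** $\|Q_UX_t\|>(1+\varepsilon/2)\sigma$, perform a *switch*:
>      - Set $j\leftarrow j+1$ and $\delta_j\leftarrow\frac{\varepsilon\sigma}{2j(j+1)}$.
>      - Let $U$ be the span of the top $\ell$ left singular vectors of $X_t$. Let $V$ be the row space of $Y_{t-1}$.
>      - Take a singular value decomposition $\textbf{Complete}(X_{t-1},U,V)=\sum_{i=1}^{\ell}a_iu_iv_i^\top$, where $(u_i)$ and $(v_i)$ are orthonormal bases of $U$ and $V$.
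>      - Set $\Phi\leftarrow\big(\sum_{i=1}^\ell\max\{a_i,\delta_j\}\,u_iv_i^\top\big)Y_{t-1}^+$.
>    - **Output** $y_t=\Phi^+\,\textbf{Encode}(X_{t-1}-\Phi Y_{t-1},\,x_t,\,U)$.

### 3.1 Overview of our Algorithm

LPC has two parts. The outer loop maintains a subspace $U$ for which $\|Q_UX_t\|$ is small. The inner routine maintains a decoder $\Phi$ with range $U$ and writes the codes. The inner routine loses essentially nothing, so the error is set by the quality of the subspaces. Our algorithms for reconstruction and column selection use different outer loops, given in Appendix A.

### 3.2 Outer Loop

**Lazy replacement.** LPC recomputes the principal subspace only when the current one is worse than optimal by a factor $1+\varepsilon/2$. Each such event forces $\operatorname{vol}_\ell(X_t)$ to grow by the same factor. Switches are therefore rare, which limits the growth of the codes.

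**Nested subspaces.** In online reconstruction, a direction that has been used cannot be withdrawn. Algorithm 2 therefore only adds directions, one each time the residual exceeds the tolerance.

**Sampled columns.** Algorithm 3 keeps $x_t$ with probability $\min\{1,s_t\}$, where
$$s_t=\sup_{0\ne f\perp U}\ \frac{\langle f,x_t\rangle^2}{\tau^2\|f\|^2-\|X_{t-1}^\top f\|^2}. \tag{1}$$
This is the largest fraction of the remaining error budget that $x_t$ would use in any uncovered direction.

### 3.3 Inner Routine

**Completion.** Let $M\in\mathbb R^{d\times t}$, and let $U\subseteq\mathbb R^d$ and $V\subseteq\mathbb R^t$ be subspaces. Put
$$\theta=\max\{\|Q_UM\|,\|MQ_V\|\},\qquad H=MQ_VM^\top,$$
and define
$$\textbf{Complete}(M,U,V)=P_UMP_V+P_UHQ_U\big(\theta^2I-Q_UHQ_U\big)^+Q_UMP_V. \tag{2}$$
This matrix has its columns in $U$ and its rows in $V$, and it is within distance $\theta$ of $M$ (Lemma B.1). Thus imposing both constraints costs no more than imposing the worse of the two.

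**Encoding.** For $R\in\mathbb R^{d\times(t-1)}$, let $\textbf{Encode}(R,x,U)$ be the last column of $\textbf{Complete}([R,x],U,\operatorname{span}(\mathbf e_t))$. It equals the projection $P_Ux$ plus a correction inside $U$. The correction prevents the new error from reinforcing the past error $R$.

## 4 Theoretical Guarantee

The following two quantities govern the number of switches and the rank.

**Definition 4.1** (Volume growth and volume rank). Let $t_0$ be the first round with $\operatorname{rank}X_{t_0}=k$. The *volume growth* of the stream is
$$\rho_k=\operatorname{vol}_k(X)/\operatorname{vol}_k(X_{t_0}),$$
with $\rho_k=1$ if there is no such round. For $\tau>0$, the *volume rank* $m_\tau$ is the largest $m\ge1$ with $\sigma_1\cdots\sigma_m>\tau^m$, or $0$ if there is none.

If the entries of $X$ are integers of magnitude at most $B$, then $\operatorname{vol}_k(X_{t_0})\ge1$ by (F4). In that case $\log\rho_k\le k\log(B\sqrt{nd})$.

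**Theorem 4.2** (Main Result: Spectral Error of LPC). *For every $\ell\ge1$, every $\varepsilon\in(0,1]$ and every stream, LPC outputs codes in $\mathbb R^\ell$ such that*
$$\min_\Phi\|X_t-\Phi Y_t\|\le(1+\varepsilon)\,\sigma_{\ell+1}(X_t)\qquad\text{for all }t.$$
*The number of switches $J$ satisfies $(1+\varepsilon/2)^J\le\rho_\ell$. Moreover,*
$$\|Y_n\|\le3\sigma_1\,\big(6J(J+1)\kappa/\varepsilon\big)^J,$$
*where $\kappa$ is the ratio of $\sigma_1$ to the smallest nonzero value of $\sigma_{\ell+1}(X_t)$, and $\kappa=1$ if there is no such value.*

**Remark 4.3.** The dimension and the error do not depend on $n$, $d$ or any condition number. A smaller $\varepsilon$ only allows more switches and larger codes. Some growth is unavoidable. Already for $\ell=1$, no algorithm achieves $\varepsilon=0$, and the codes must sometimes grow by a factor $\rho_1^{\Omega(1/\varepsilon)}$ (Proposition E.2).

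**Theorem 4.4** (Schatten Norms). *For all $1\le k\le\ell$, all $1\le p<\infty$ and all $t$, the codes of LPC satisfy*
$$\min_\Phi\|X_t-\Phi Y_t\|_p\le(1+\varepsilon)\Big(\frac{\ell+1}{\ell+1-k}\Big)^{1/p}\Big(\sum_{i>k}\sigma_i(X_t)^p\Big)^{1/p}.$$
*No deterministic algorithm of dimension $\ell$ has a competitive ratio below $\big(\frac{\ell+1}{\ell+1-k}\big)^{1/p}$.*

**Theorem 4.5** (Exact Rank of Online Reconstruction).

*(a) With tolerance $\tau>0$, Algorithm 2 has error at most $\tau$ and rank at most $m_\tau$.*

*(b) Let $k\ge 1$ and $\varepsilon>0$. With tolerances $\tau_t=(1+\varepsilon)\sigma_{k+1}(X_t)$, Algorithm 2 has error at most $\tau_t$ in every round and rank at most $k+L(\rho_k)$. Here $L(\rho)$ is the largest integer $L\ge0$ with $(1+\varepsilon)^L<\rho$, and $L(1)=0$.*

*(c) Both ranks are optimal. Fix $\delta>0$ and let $d$ be large enough. For every prescribed list of nonzero singular values and every randomized algorithm, there is a stream with those singular values on which, with probability at least $1-\delta$, the error exceeds $\tau$ or the rank is at least $m_\tau$. Likewise, for every $\rho>1+\varepsilon$ there is a stream with $\rho_k=\rho$ on which, with probability at least $1-\delta$, the error exceeds $(1+\varepsilon)\sigma_{k+1}$ or the rank is at least $k+L(\rho)$.*

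**Remark 4.6.** Offline, the rank needed for error $\tau$ is the largest $m$ with $\sigma_m>\tau$. Online, $\sigma_m$ is replaced by the geometric mean of $\sigma_1,\dots,\sigma_m$. As $\tau\to0$, this costs a factor $e$ for polynomially decaying spectra and a factor $2$ for exponentially decaying ones. If $\tau^2\ge\sigma_{k+1}^2+\varepsilon\sigma_1^2$ with $\varepsilon\le1$, the AM–GM inequality gives $m_\tau<k/\varepsilon$, which recovers the dimension bound of Karnin and Liberty.

**Theorem 4.7** (Online Column Selection).

*(a) Algorithm 3 satisfies $\|Q_{U_t}X_t\|<\tau$ for all $t$ with probability one. For every $m\ge1$,*
$$\Pr(\text{at least }m\text{ columns are kept})\le\operatorname{Sym}_m(\sigma_1^2/\tau^2,\sigma_2^2/\tau^2,\dots).$$

*(b) Let $k\ge1$, $a>1$ and $b>0$. Consider the streams with $\sigma_1^2\le a\tau^2$ and $\sum_{i>k}\sigma_i^2\le b\tau^2$. Let $q\ge0$ be the largest integer with $(q/b)^q<a^k$, where $0^0=1$. On each such stream, Algorithm 3 keeps at most $2k+4q+4+\log(1/\delta)$ columns with probability at least $1-\delta$. On some such stream, every valid selection keeps at least $k+q$ columns.*

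**Remark 4.8.** Algorithm 3 does not know $k$, $a$ or $b$. Part (a) implies that it keeps at most $\log\det(I+eXX^\top/\tau^2)+\log(1/\delta)$ columns with probability at least $1-\delta$. Part (b) can be smaller. For $k=b=1$ it gives $O(\log a/\log\log a)$, whereas the log-determinant can be of order $\log a$.

The upper bounds are proved in Appendices B–D and the lower bounds in Appendix E.

## 5 Practical Implementation

LPC does not need to store the stream. It suffices to maintain $\Phi$ and the moment matrices $X_tX_t^\top$, $X_tY_t^\top$ and $G_t=Y_tY_t^\top$.

The routine **Encode** depends on $R=X_{t-1}-\Phi Y_{t-1}$ only through $RR^\top$, which these matrices determine. At a switch, the columns of $W=Y_{t-1}^\top G_{t-1}^{-1/2}$ form an orthonormal basis of $V$. In this basis, (2) uses only
$$X_{t-1}W=X_{t-1}Y_{t-1}^\top G_{t-1}^{-1/2}\qquad\text{and}\qquad H=X_{t-1}X_{t-1}^\top-(X_{t-1}W)(X_{t-1}W)^\top .$$
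The decoder is then obtained from $Y_{t-1}^+=WG_{t-1}^{-1/2}$.

For $\ell\le d$, LPC therefore stores $O(d^2)$ numbers. Each round takes a constant number of products and spectral decompositions of matrices of size at most $d\times d$. The same holds for Algorithms 2 and 3, apart from the kept columns. All our guarantees assume exact real arithmetic. We do not analyze rounding errors.

## 6 Conclusion

In the spectral norm, online PCA matches offline PCA in dimension and comes arbitrarily close in error. A price appears when the reconstructions are irrevocable, and it is given exactly by the geometric means of the singular values. Two questions remain open. The first is whether the dependence on $\rho_k$ is necessary when the decoder is isometric but chosen in hindsight. The second is the optimal randomized ratio in Schatten norms with $p<\infty$.

## Appendix A: Remaining Algorithm Pseudocodes

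> **Algorithm 2: Online Reconstruction**
>
> **Input:** tolerances $0\le\tau_1\le\tau_2\le\cdots$, where $\tau_t$ may depend on $X_t$.
>
> Set $U\leftarrow\{0\}$. **For** $t=1,2,\dots$:
>
> 1. **If** $\|Q_UX_t\|>\tau_t$, add a top left singular vector of $Q_UX_t$ to $U$.
> 2. **Output** $\hat x_t=\textbf{Encode}(X_{t-1}-\hat X_{t-1},\,x_t,\,U)$.

> **Algorithm 3: Online Column Selection**
>
> **Input:** tolerance $\tau>0$.
>
> Set $U\leftarrow\{0\}$. **For** $t=1,2,\dots$:
>
> 1. Set $r\leftarrow Q_Ux_t$ and $H\leftarrow Q_UX_{t-1}X_{t-1}^\top Q_U$.
> 2. Set $s_t\leftarrow r^\top(\tau^2I-H)^{-1}r$. This is the score (1).
> 3. With probability $\min\{1,s_t\}$, keep $x_t$ and set $U\leftarrow U+\operatorname{span}(x_t)$.

## Appendix B: Main Analysis

### B.1 Proof Setup

The first lemma is classical. We include its short proof.

**Lemma B.1** (Norm-preserving completion; Parrott, 1978; Davis et al., 1982). *The matrix $N=\mathbf{Complete}(M,U,V)$ satisfies $N=P_UNP_V$ and*
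$$\|M-N\|\le\theta=\max\{\|Q_UM\|,\|MQ_V\|\}.$$

*Proof.* The first claim is immediate from (2). If $\theta=0$, then $N=P_UMP_V=M$. Otherwise rescale so that $\theta=1$. Split the rows along $(U,U^\perp)$ and the columns along $(V,V^\perp)$:
$$M=\begin{pmatrix}A&B\\C&D\end{pmatrix},\qquad M-N=\begin{pmatrix}-BD^\top(I-DD^\top)^+C&B\\C&D\end{pmatrix}.$$
Let $G_1=(I-D^\top D)^{1/2}$ and $G_2=(I-DD^\top)^{1/2}$. Since $\theta=1$, we have $B^\top B\preceq G_1^2$ and $CC^\top\preceq G_2^2$. Hence $K_1=BG_1^+$ and $K_2=G_2^+C$ have norm at most one, and $B=K_1G_1$ and $C=G_2K_2$.

The singular value decomposition of $D$ shows that $G_1D^\top=D^\top G_2$ and $G_1^+D^\top=D^\top G_2^+$. Therefore
$$M-N=\begin{pmatrix}K_1&0\\0&I\end{pmatrix}\begin{pmatrix}-D^\top&G_1\\G_2&D\end{pmatrix}\begin{pmatrix}K_2&0\\0&I\end{pmatrix}.$$
The middle factor times its transpose is the identity. All three factors thus have norm at most one. ∎

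**Lemma B.2** (Appending a code). *Suppose the columns of $\hat X_{t-1}$ lie in $U$. Let $R=X_{t-1}-\hat X_{t-1}$ and $\hat x_t=\mathbf{Encode}(R,x_t,U)$. Then $\hat x_t\in U$ and*
$$\|X_t-[\hat X_{t-1},\hat x_t]\|\le\max\{\|R\|,\|Q_UX_t\|\}.$$

*Proof.* Apply Lemma B.1 with $M=[R,x_t]$ and $V=\operatorname{span}(\mathbf e_t)$. Then $N=[0,\hat x_t]$ and $MQ_V=[R,0]$. Also $Q_UM=Q_UX_t$, because $Q_U\hat X_{t-1}=0$. ∎

**Lemma B.3** (Changing the decoder). *Suppose the $j$-th switch occurs in round $t$, and write $\sigma=\sigma_{\ell+1}(X_t)$. Let $\Phi'$ and $\Phi$ be the old and new decoders, and let $U$ be the new subspace. Then $\sigma>0$, $\operatorname{range}\Phi=U$, $\sigma_\ell(\Phi Y_{t-1})\ge\delta_j$, and*
$$\|X_{t-1}-\Phi Y_{t-1}\|\le\max\{\|X_{t-1}-\Phi'Y_{t-1}\|,\ \sigma\}+\delta_j .$$

*Proof.* As long as $\operatorname{rank}X_t=\ell$, the initial subspace contains every input and no switch occurs. Hence $\sigma>0$ and $\delta_j>0$.

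The matrix $Y_{t-1}$ contains $Y_{t_0}$, which has rank $\ell$. So $\dim V=\dim U=\ell$, and the decomposition of $N=\mathbf{Complete}(X_{t-1},U,V)$ used by the algorithm exists. We have
$$\|Q_UX_{t-1}\|\le\|Q_UX_t\|=\sigma,\qquad \|X_{t-1}Q_V\|=\|(X_{t-1}-\Phi'Y_{t-1})Q_V\|\le\|X_{t-1}-\Phi'Y_{t-1}\|.$$
By Lemma B.1, $\|X_{t-1}-N\|$ is at most the larger of these two bounds.

Let $N'=\sum_i\max\{a_i,\delta_j\}u_iv_i^\top$. Then $\|N'-N\|\le\delta_j$, $\sigma_\ell(N')\ge\delta_j$ and $\operatorname{range}N'=U$. Since $\Phi=N'Y_{t-1}^+$, we get $\Phi Y_{t-1}=N'P_V=N'$. All the claims follow. ∎

### B.2 Proof Sketch

By Lemma B.2, appending a code never raises the error above the residual of the current subspace, unless it was already larger. The switching rule keeps that residual below $(1+\varepsilon/2)\sigma_{\ell+1}(X_t)$. By Lemma B.3, the $j$-th switch adds only $\delta_j$. These increments sum to at most $(\varepsilon/2)\sigma_{\ell+1}(X_t)$.

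### B.3 Analysis of LPC

*Proof of Theorem 4.2.* The error is zero for $t\le t_0$, and also when the rank never reaches $\ell$. Put
$$c_j=1+\varepsilon-\frac{\varepsilon}{2(j+1)},\qquad\text{so that}\qquad c_0=1+\frac\varepsilon2,\qquad c_j-c_{j-1}=\frac{\varepsilon}{2j(j+1)} .$$
We claim that at the end of each round $t\ge t_0$, if $j$ switches have occurred, then
$$\operatorname{range}\Phi=U,\qquad\dim U=\ell,\qquad\|X_t-\Phi Y_t\|\le c_j\,\sigma_{\ell+1}(X_t). \tag{3}$$
This holds at $t_0$. Let $t>t_0$ and $\sigma=\sigma_{\ell+1}(X_t)\ge\sigma_{\ell+1}(X_{t-1})$. We first check that just before the output step,
$$\operatorname{range}\Phi=U,\qquad\|X_{t-1}-\Phi Y_{t-1}\|\le c_j\sigma,\qquad\|Q_UX_t\|\le c_j\sigma .$$
If there is no switch, this follows from the induction hypothesis and the switching test. If the $j$-th switch occurs, then $\|Q_UX_t\|=\sigma$, and Lemma B.3 bounds the past error by $c_{j-1}\sigma+\delta_j=c_j\sigma$.

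The vector $\hat x_t$ returned by **Encode** lies in $\operatorname{range}\Phi$, so $\Phi y_t=\hat x_t$. Lemma B.2 now gives (3). Since $c_j<1+\varepsilon$, the error bound follows.

The bound on $J$ is Proposition C.2 below. It remains to bound the codes. By (3), at the end of every round,
$$\|\Phi Y_t\|\le\|X_t\|+(1+\varepsilon)\sigma_{\ell+1}(X_t)\le3\sigma_1 .$$
Before the first switch $\Phi$ is an isometry, so $\|Y_t\|\le3\sigma_1$. If the $j$-th switch occurs in round $t$, then Lemma B.3 and (F1) give $\sigma_\ell(\Phi)\|Y_{t-1}\|\ge\delta_j$. For every round $t'\ge t$ before the next switch,
$$\|Y_{t'}\|\le\frac{\|\Phi Y_{t'}\|}{\sigma_\ell(\Phi)}\le\frac{3\sigma_1}{\delta_j}\|Y_{t-1}\|\le\frac{6J(J+1)\kappa}{\varepsilon}\|Y_{t-1}\| .$$
Multiplying over the $J$ switches completes the proof. ∎

*Proof of the upper bound in Theorem 4.4.* Fix $t$. In this proof write $\sigma_i$ for $\sigma_i(X_t)$, and let $R=X_tQ_{V_t}$. Theorem 4.2 gives $\sigma_i(R)\le(1+\varepsilon)\sigma_{\ell+1}$, and (F1) gives $\sigma_i(R)\le\sigma_i$. Use the first bound for $i\le k$ and the second for $i>k$. Since $\sum_{i>k}\sigma_i^p\ge(\ell+1-k)\sigma_{\ell+1}^p$,
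$$\|R\|_p^p\le k(1+\varepsilon)^p\sigma_{\ell+1}^p+\sum_{i>k}\sigma_i^p\le(1+\varepsilon)^p\,\frac{\ell+1}{\ell+1-k}\sum_{i>k}\sigma_i^p .\qquad∎$$

## Appendix C: The Number of Switches

**Lemma C.1** (Volume increment). *Let $W\in\mathbb R^{t\times m}$ have orthonormal columns, where $m\ge0$. Suppose $Z=X_tW$ has rank $m$. Let $U=\operatorname{range}Z$, and suppose $\eta=\|Q_UX_t\|>0$. Let $(u,v)$ be a top pair of singular vectors of $Q_UX_t$, and put $W'=[W,v]$ and $Z'=X_tW'$. Then:*

1. *$W'$ has orthonormal columns, and $\operatorname{range}Z'=U+\operatorname{span}(u)$.*
2. *$\operatorname{vol}_{m+1}(Z')=\eta\operatorname{vol}_m(Z)$.*
3. *For $1\le k\le m$, we have $\sigma_{k+1}(X_t)>0$ and $\operatorname{vol}_k(Z')\ge\dfrac{\eta}{\sigma_{k+1}(X_t)}\operatorname{vol}_k(Z)$.*

*Proof.* The columns of $W$ lie in the kernel of $Q_UX_t$, while $v$ lies in its row space. So $v$ is orthogonal to them. The new column of $Z'$ satisfies $Q_U(X_tv)=\eta u$. This proves item 1 and, by (F3), item 2.

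In particular $Z'$ has rank $m+1$, so $\sigma_{k+1}(X_t)\ge\sigma_{k+1}(Z')>0$ by (F1). By (F2),
$$\eta\operatorname{vol}_m(Z)=\operatorname{vol}_k(Z')\,\sigma_{k+1}(Z')\prod_{i=k+2}^{m+1}\sigma_i(Z')\le\operatorname{vol}_k(Z')\,\sigma_{k+1}(X_t)\prod_{i=k+1}^{m}\sigma_i(Z).$$
Dividing by the last product gives item 3. ∎

Below, whenever $t$ increases we pad $W$ with a zero row. This leaves $X_tW$ unchanged.

**Proposition C.2.** *The number of switches of LPC satisfies $(1+\varepsilon/2)^J\le\rho_\ell$.*

*Proof.* Consider a switch in round $t$. Let $t'$ be the round of the previous switch, or $t_0$ if there is none. The outgoing subspace is spanned by top $\ell$ left singular vectors of $X_{t'}$. Let $W$ contain the corresponding right singular vectors, so that $\operatorname{vol}_\ell(X_tW)=\operatorname{vol}_\ell(X_{t'})$. Lemma C.1 with $m=k=\ell$, together with (F1), gives
$$\operatorname{vol}_\ell(X_t)\ge\operatorname{vol}_\ell(Z')>(1+\varepsilon/2)\operatorname{vol}_\ell(X_{t'}).$$
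Multiply over all switches. ∎

*Proof of Theorem 4.5(a) and (b).* We first show by induction that $\|Q_UX_t\|\le\tau_t$ after step 1 of round $t$. This is clear if nothing is added. If $U$ is enlarged to $U'$, then the top singular value of the residual is removed. By (F2), with $\tau_0=0$,
$$\|Q_{U'}X_t\|=\sigma_2(Q_UX_t)\le\|Q_UX_{t-1}\|\le\tau_{t-1}\le\tau_t .$$
The subspaces are nested, so all earlier outputs lie in the current one. Lemma B.2 and induction give $\|X_t-\hat X_t\|\le\tau_t$. The rank of $\hat X_n$ is at most the final dimension of $U$, which we now bound.

(a) Start from the empty matrix $W$ and apply Lemma C.1 at each addition. After $m\ge1$ additions, $\operatorname{vol}_m(X)\ge\operatorname{vol}_m(XW)>\tau^m$. Hence $m\le m_\tau$.

(b) While $\operatorname{rank}X_t\le k$, we have $\tau_t=0$, and so $U=\operatorname{range}X_t$. This settles the case $\operatorname{rank}X<k$. Otherwise, let $W$ contain the top $k$ right singular vectors of $X_{t_0}$, with $t_0$ as in Definition 4.1. Apply Lemma C.1 at each later addition. By item 3, each addition multiplies $\operatorname{vol}_k(X_tW)$ by more than $1+\varepsilon$. This quantity starts at $\operatorname{vol}_k(X_{t_0})$ and never exceeds $\operatorname{vol}_k(X)$. So there are at most $L(\rho_k)$ additions after round $t_0$. ∎

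## Appendix D: Analysis of Column Sampling

Rescale so that $\tau=1$. Let $S_t$ be the set of indices kept by the end of round $t$. Write $Q_S$ for the projection onto the orthogonal complement of $\operatorname{range}X_S$.

**Lemma D.1** (The tolerance is never exceeded). *With probability one, $\|Q_{S_t}X_t\|<1$ for all $t$.*

*Proof.* Assume the claim for $t-1$. Then $I-H\succ0$, so $s_t$ is well defined. If $x_t$ is discarded, then $s_t<1$, which is equivalent to $H+rr^\top\prec I$. If $x_t$ is kept, then $Q_{S_t}X_t=[Q_{S_t}X_{t-1},0]$, whose norm is at most $\|Q_{S_{t-1}}X_{t-1}\|$. ∎

**Lemma D.2** (Determinantal domination). *For every $S\subseteq\{1,\dots,t\}$,*
$$\Pr(S_t=S)\le\det(X_S^\top X_S).$$

*Proof.* Define
$$\Psi_t(S)=\det(X_S^\top X_S)\,\det\big(I-Q_SX_tX_t^\top Q_S\big),\qquad\Psi_0(\emptyset)=1 .$$
Consider a round $t$ that begins with a set $S$ reached with positive probability. Put $A=I-H\succ0$.

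If $x_t$ is discarded, then $\det(A-rr^\top)=(1-s_t)\det A$. Hence
$$\Psi_t(S)=(1-s_t)\Psi_{t-1}(S).$$

If $x_t$ is kept, then $r\neq0$. Put $u=r/\|r\|$. By (F3), the first factor of $\Psi$ is multiplied by $\|r\|^2$. The second factor becomes
$$\det\big(I-(I-uu^\top)H(I-uu^\top)\big),$$
which is the determinant of the compression of $A$ to $u^\perp$. By the cofactor formula for $A^{-1}$, it equals $(u^\top A^{-1}u)\det A$. Hence
$$\Psi_t(S\cup\{t\})=s_t\,\Psi_{t-1}(S).$$

In both cases the probability of the decision is at most the factor by which $\Psi$ changes. The set $S_t$ determines all decisions up to round $t$. Thus every $S$ of positive probability satisfies $\Pr(S_t=S)\le\Psi_t(S)$. By Lemma D.1, the second factor of $\Psi_t(S)$ lies in $(0,1]$. ∎

*Proof of the upper bounds in Theorem 4.7.* (a) The first claim is Lemma D.1. The first $m$ kept indices form the set $S$ exactly when $S_{\max S}=S$. Sum Lemma D.2 over all $S$ of size $m$ and use (F4).

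(b) By maximality of $q$, we have $((q+1)/b)^{q+1}\ge a^k>1$. Put $z=e(q+1)/b$. Then $z>e$ and $a^k\le z^{q+1}$. Also $1+za\le z^2a$ and $e^{zb}=e^{e(q+1)}\le z^{3(q+1)}$. Therefore
$$z^m\operatorname{Sym}_m(\sigma_1^2,\sigma_2^2,\dots)\le\prod_i(1+z\sigma_i^2)\le(1+za)^ke^{zb}\le z^{2k+4q+4}.$$
For $m>2k+4q+4+\log(1/\delta)$, the probability in part (a) is thus at most $\delta$. ∎

## Appendix E: Lower Bounds

### E.1 Online PCA

**Proposition E.1.** *The lower bound in Theorem 4.4 holds already for $d=\ell+1$.*

*Proof.* Fix a deterministic algorithm. Let $F_t=X_tP_{V_t}$, which has rank at most $\ell$, and let $F_0$ be the empty matrix. Choose $x_{t+1}$ to be a unit vector orthogonal to $\operatorname{range}F_t$.

Since earlier codes do not change, $V_{t+1}\subseteq V_t\oplus\mathbb R$. It follows that
$$F_{t+1}=[F_t,x_{t+1}]\,P_{V_{t+1}} .$$
The Gram matrix of $[F_t,x_{t+1}]$ is block diagonal, so $\|F_{t+1}\|\le\max\{\|F_t\|,1\}$. By induction, $\|F_n\|\le1$. The error of the algorithm is therefore
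$$\|X-F_n\|_p\ge\|X\|_p-\ell^{1/p}.$$
On the other hand, $X$ has at most $\ell+1$ nonzero singular values, so
$$\sum_{i>k}\sigma_i^p\le\frac{\ell+1-k}{\ell+1}\|X\|_p^p .$$
Since $\|X\|_p\ge\|X\|\ge\sqrt{n/(\ell+1)}$, letting $n\to\infty$ proves the claim. ∎

**Proposition E.2** (Slack and growth are necessary). *Let $\ell=1$. No algorithm has error at most $\sigma_2(X_t)$ on every prefix of every stream. For $\varepsilon\in(0,1]$ and every $n$, there is a stream on which error at most $(1+\varepsilon)\sigma_2(X_t)$ for all $t$ forces $y_1\ne0$ and*
$$|y_n/y_1|\ge2^{n-1}\ge\rho_1^{1/(11\varepsilon)} .$$

*Proof.* Let $x_t=h^t\mathbf e_t$ with $h>1$, and put $c=(1+\varepsilon)^2-1$. The error in round one must be zero, so $y_1\ne0$. For $t\ge2$, the vector $v=y_t\mathbf e_{t-1}-y_{t-1}\mathbf e_t$ satisfies $Y_tv=0$. Hence $\|X_tv\|\le(1+\varepsilon)h^{t-1}\|v\|$, which rearranges to
$$c\,y_t^2\ge(h^2-1-c)\,y_{t-1}^2 .$$
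For $\varepsilon=0$ this fails at $t=2$. For $\varepsilon>0$, take $h^2=1+5c$, which gives $|y_t|\ge2|y_{t-1}|$. Finally, $\rho_1=h^{n-1}$ and $\log h\le5c/2\le7.5\,\varepsilon\le11\varepsilon\log2$. ∎

### E.2 Reconstruction and Column Selection

We use one published result.

**Lemma E.3** (Geometric mean decomposition; Horn, 1954; Jiang et al., 2005). *For any $\sigma_1\ge\dots\ge\sigma_m>0$, there is a real upper triangular $m\times m$ matrix $T$ with these singular values whose diagonal entries all equal $g=(\sigma_1\cdots\sigma_m)^{1/m}$.*

Each column of $T$ is at distance exactly $g$ from the span of the preceding columns.

*Proof of Theorem 4.5(c).* Let $\sigma_1\ge\dots\ge\sigma_n>0$ be the prescribed values, and let $m=m_\tau$. We may assume $m\ge1$. Take $T$ and $g>\tau$ from Lemma E.3 for the top $m$ values. Let $O=[o_1,\dots,o_n]$ be a uniformly random orthonormal frame in $\mathbb R^d$, and put
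$$X=O\cdot\operatorname{diag}(T,\sigma_{m+1},\dots,\sigma_n).$$
This matrix has the prescribed singular values. For $t\le m$, we have $x_t\in g\,o_t+\operatorname{span}(o_1,\dots,o_{t-1})$.

Define
$$\Lambda_t=\operatorname{span}(o_1,\dots,o_{t-1},\hat x_1,\dots,\hat x_{t-1}).$$
This subspace is determined by $o_1,\dots,o_{t-1}$ and the coins of the algorithm. Given these, $o_t$ is uniform on the unit sphere of $\{o_1,\dots,o_{t-1}\}^\perp$. The part of $\Lambda_t$ in that complement has dimension at most $t-1$. Hence
$$\mathbb E\|P_{\Lambda_t}o_t\|^2\le\frac m{d-m},\qquad\operatorname{dist}(x_t,\Lambda_t)^2=g^2\big(1-\|P_{\Lambda_t}o_t\|^2\big).$$
By Markov's inequality and a union bound, $\operatorname{dist}(x_t,\Lambda_t)>\tau$ for all $t\le m$, except with probability at most
$$\frac{m^2}{(d-m)(1-\tau^2/g^2)} .$$
This is at most $\delta$ for large $d$.

Suppose all these distances exceed $\tau$ and the error is at most $\tau$. Then $\|x_t-\hat x_t\|\le\tau$, so $\hat x_t\notin\Lambda_t$ for every $t\le m$. Thus $\hat x_1,\dots,\hat x_m$ are linearly independent. Averaging over $O$ yields a fixed stream with the same probability bound. This proves the first claim.

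For the second claim, let $L=L(\rho)\ge1$ and $h=\rho^{1/L}>1+\varepsilon$. Apply the construction with $\tau=1+\varepsilon$ to the spectrum consisting of $k$ copies of $h^{(k+L)/k}$ and $L$ copies of $1$. Then $\sigma_{k+1}=1$, $m_\tau=k+L$ and $g=h$. The first $k$ columns are independent and have volume $h^k$. Hence $\rho_k=h^{k+L}/h^k=\rho$, as required. ∎

*Proof of the lower bound in Theorem 4.7(b).* Take $k$ squared singular values equal to $a\tau^2$. If $q\ge1$, take $q$ more equal to $\min\{a,b/q\}\tau^2$. This spectrum belongs to the class in the theorem. Its geometric mean $g$ exceeds $\tau$, because $a>1$ and, when $q\ge1$, $a^k(b/q)^q>1$.

Present the columns of the matrix $T$ from Lemma E.3. Each is at distance $g>\tau$ from the span of all earlier columns. Discarding column $t$ would therefore give $\|Q_{U_t}X_t\|>\tau$. So all $k+q$ columns must be kept. ∎
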